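# On the Almost Sure Sufficiency of Second Order Necessary Conditions for a Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of an arbitrary function on an arbitrary subset of a separable Banach space, the cost being perturbed by a nondegenerate Gaussian linear functional. The second variation and the growth of the cost are measured in the covariance norm of the perturbation, which is weaker than the norm of the space. We prove that almost surely, and at all feasible points simultaneously, nonnegativity of the second variation is equivalent to local minimality and to quadratic growth. The proof rests on a Sard theorem for operators that have bounded domain and are hypomonotone in the same norm. It includes a sharp, dimension-free bound for the mean number of solutions. The last section applies the results to composite problems and to optimal control with state constraints.

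*Keywords:* Second order conditions, Sard theorem, hypomonotone operator, Gaussian measure, optimal control.

*2020 Mathematics Subject Classification:* 49K27, 49J52, 47H05, 28C20.

## 1. Introduction

This paper is about the gap between second order necessary and sufficient conditions in the problem

$$\text{minimize } J_v(x)=J(x)-\langle v,x\rangle,\quad \text{s.t. } x\in U\subset X. \tag{1}$$

Here $X$ is a separable Banach space and $v\in X^*$ is a parameter. Nothing is assumed about the set $U$ or the function $J:U\to\mathbb R$.

Second order conditions with a general set $U$ were obtained by Frankowska and Osmolovskii [7] for smooth $J$, and by Ioffe [8] for $J=g\circ F$ with $g$ sublinear and $F$ smooth. Their sufficient conditions differ from the necessary ones in two ways. The inequality has to be strengthened, and an extra hypothesis has to guarantee that tangent directions approximate $U$ uniformly. This is (H$_4$) in [8], and the nondegeneracy condition of Christof and Wachsmuth [4] plays a similar role. We show that, with a suitable second variation, both differences disappear for almost every $v$.

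Let $\gamma$ be a Gaussian measure on $X^*$ such that

$$|x|=\Big(\int\langle v,x\rangle^2\,d\gamma(v)\Big)^{1/2} \tag{2}$$

is a norm on $X$, and let $H$ be the completion of $X$ in this norm. The *second variation* of (1) at $\bar x\in U$ is the following version of the second subderivative [12]:

$$q(h)=\inf\ \liminf_{m\to\infty}\ \frac{2\,(J_v(x_m)-J_v(\bar x))}{t_m^2},\qquad h\in H. \tag{3}$$

The infimum is over all positive $t_m\to0$ and all $x_m\in U$ with $\|x_m-\bar x\|\to0$ and $|t_m^{-1}(x_m-\bar x)-h|\to0$. As usual, $\inf\emptyset=+\infty$.

Clearly $q\ge0$ at a local minimum. Our main result, Theorem 4.1, says that for $\gamma$-almost every $v$ this necessary condition is sufficient at every point of $U$, and implies quadratic growth in the norm (2). Moreover, at every stationary point in the sense of (9) below, whether a minimum or not, $q$ is a nondegenerate quadratic form of finite index on a subspace. The use of the norm (2) matters: without (H$_4$), the condition of [8] can fail to be sufficient for almost every $v$ (Example 4.3).

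In finite dimensions, generic necessity of the sufficient conditions goes back to Spingarn and Rockafellar [14]. Drusvyatskiy, Ioffe and Lewis [5] treated semi-algebraic problems, and generic properties of convex and lower-$C^2$ problems follow from Minty's parametrization and Mignot's theorem [9, 6]. In infinite dimensions, Smale's theorem [13] needs a smooth Fredholm mapping, and the Sard inequalities on Wiener space [16] need regularity of the derivative in the Hilbert–Schmidt norm. Neither is available for (1). Second derivatives of convex functions on infinite dimensional spaces are studied in [3, 18].

The closest work is that of Ota [10], who found sharp bounds for the sets of near-maximizers of a Gaussian process and described their limit shape. The behaviour of $J_v$ at points *already known to be minimizers* is a question of that kind, and we claim no novelty for this part of Theorem 4.1. Our contribution is the sufficiency of $q\ge0$. It requires control of all stationary points at once, and this is provided by a Sard theorem which also covers operators that are not subdifferentials.

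Section 2 collects the tools. The Sard theorem is proved in Section 3 and the main result in Section 4. Section 5 contains the applications.

## 2. Preliminaries

Let $V$ be a separable Banach space and $\gamma$ a centered Gaussian measure whose support is $V$. Formula (2) defines a norm on $V^*$. The completion $H$ is a Hilbert space with inner product $(\cdot,\cdot)$, and we identify it with the Cameron–Martin space of $\gamma$. Thus we have continuous embeddings

$$V^*\subset H\subset V,\qquad \langle h,x\rangle=(h,x)\quad (h\in H,\ x\in V^*).$$

The following facts are standard [2]. Closed balls of $V^*$ are compact in $H$, and on them the weak\* topology coincides with that of $H$. There is an orthonormal basis $(e_j)\subset V^*$ of $H$ which separates the points of $V$. The functions $\langle\cdot,e_j\rangle$ are independent standard normal variables and generate the Borel $\sigma$-algebra. Set

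$$P_Nv=\sum_{j\le N}\langle v,e_j\rangle e_j,\qquad Q_N=I-P_N,\qquad H_N=P_NV.$$

Then $P_Nv$ and $Q_Nv$ are independent, and $\|Q_Nv\|\to0$ a.e. and in $L^2(\gamma)$. (If $\dim V<\infty$, limits in $N$ are replaced by the value at $N=\dim V$.) Continuous images of Borel sets are analytic, hence measurable.

For the standard Gaussian measure on $H_N$ and a bounded Lipschitz field $b:H_N\to H_N$,

$$\int\operatorname{div}b=\int(\xi,b(\xi)),\qquad \int\big((\xi,b(\xi))-\operatorname{div}b\big)^2=\int\big(|b|^2+\operatorname{tr}(b'b')\big). \tag{4}$$

If $\mathsf H_\alpha$ are the orthonormal Hermite polynomials on $H_N$ and $0<\rho<1$, Mehler's formula reads

$$G_N(a,a'):=\sum_\alpha\rho^{|\alpha|}\mathsf H_\alpha(a)\mathsf H_\alpha(a')=\frac1{(1-\rho^2)^{N/2}}\exp\Big(\frac{\rho(|a|^2+|a'|^2)}{2(1+\rho)}-\frac{\rho|a-a'|^2}{2(1-\rho^2)}\Big). \tag{5}$$

The series converges uniformly on compact sets.

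The *Gaussian width* of a bounded set $K\subset V^*$ is

$$\omega(K)=\int\sup_{x\in K}\langle v,x\rangle\,d\gamma(v).$$

It is finite and does not change when $K$ is replaced by its weak\* closed convex hull.

**Proposition 2.1** (Vitale [17]). *For every nonempty bounded $K\subset V^*$,*
$$\int\exp\sup_{x\in K}\big(\langle v,x\rangle-\tfrac12|x|^2\big)\,d\gamma(v)\le e^{\omega(K)}.$$

The next result is Stein's maximal theorem [15, Ch. III] for the Ornstein–Uhlenbeck semigroup acting on the variable $Q_Nw$.

**Proposition 2.2.** *Let*
$$O^N_tf(w)=\int f\big(P_Nw+e^{-t}Q_Nw+\sqrt{1-e^{-2t}}\,Q_N\xi\big)\,d\gamma(\xi).$$
*There is an absolute constant $C$ such that $\|\sup_t|O_t^Nf|\|_2\le C\|f\|_2$ for $f\in L^2(\gamma)$, the supremum being over rational $t>0$.*

Let $r>0$. A set $\Gamma\subset V\times V^*$ is *$r$-hypomonotone* if

$$\langle v-v',x-x'\rangle\ge-r|x-x'|^2\qquad\text{for all }(v,x),(v',x')\in\Gamma. \tag{6}$$

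We write $\Gamma(v)=\{x:(v,x)\in\Gamma\}$. The following is a form of Minty's parametrization.

**Proposition 2.3.** *Let $K\subset V^*$ be nonempty, convex and weak\* compact, and let $\Gamma\subset V\times K$ be $r$-hypomonotone. Then there is a mapping $z:V\to K$ such that*

$$\langle w-w',z(w)-z(w')\rangle\ge r|z(w)-z(w')|^2\qquad\text{for all }w,w'\in V, \tag{7}$$

*and $z(v+2rx)=x$ for all $(v,x)\in\Gamma$.*

**Proof.** The set $\{(v+rx,x):(v,x)\in\Gamma\}$ is monotone. Let $\mathcal M$ contain it and be maximal among monotone subsets of $V\times K$. The Debrunner–Flor lemma (see [11, §1]) states that for any weak\*-to-norm continuous $\psi:K\to V$ there is an $x\in K$ such that $\mathcal M\cup\{(\psi(x),x)\}$ is monotone. Taking $\psi(x)=w-rx$, we get an $x=z(w)$ with $(w-rx,x)\in\mathcal M$. Monotonicity of $\mathcal M$ gives (7) and the uniqueness of this $x$. The last statement follows from uniqueness. □

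By (7), $z$ is continuous from $V$ to $H$, and $|z(w+k)-z(w)|\le|k|/r$ for $k\in H$. We associate with $z$ the continuous mappings

$$S(w)=w-2rz(w),\qquad M(w)=\exp\big(2r\langle w,z(w)\rangle-2r^2|z(w)|^2\big). \tag{8}$$

Note that $x\mapsto v+2rx$ maps $\Gamma(v)$ injectively into $S^{-1}(v)$.

## 3. Basic model – stationary points

Whenever we speak of problem (1), we assume that

(H) $X$ is a separable Banach space, $\gamma$ is a centered Gaussian measure whose support is a closed separable subspace $V\subset X^*$, and $V$ separates the points of $X$.

Such measures exist for every separable $X$. Under (H) we regard $X$ as a subspace of $V^*$. It is dense in $H$, so the two definitions of $H$ agree.

We call $\bar x\in U$ *stationary* for $J_v$ if there are $r>0$ and a neighborhood $W$ of $\bar x$ in $X$ such that

$$J_v(x)\ge J_v(\bar x)-\frac r2|x-\bar x|^2\qquad\text{for all }x\in U\cap W. \tag{9}$$

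**Proposition 3.1.** *If $\bar x$ is a local minimum in (1), then $q\ge0$. If $q(0)\ge0$, then $\bar x$ is stationary.*

**Proof.** The first statement is clear. If $\bar x$ is not stationary, there are $x_m\in U$ with $0<\|x_m-\bar x\|<m^{-2}$ and $J_v(x_m)-J_v(\bar x)<-m^2|x_m-\bar x|^2$. Taking $t_m=m|x_m-\bar x|$ in (3), we get $q(0)\le-2$. □

For fixed $W$ and $r$, let $\Gamma_{W,r}$ be the set of pairs $(v,\bar x)\in V\times(U\cap W)$ satisfying (9). Adding two inequalities (9), we see that $\Gamma_{W,r}$ is $r$-hypomonotone. So, for bounded $W$, it is covered by the following theorem, in which $V$ and $\gamma$ are as in Section 2.

**Theorem 3.2.** *Let $K\subset V^*$ be nonempty and bounded, and let $\Gamma\subset V\times K$ be $r$-hypomonotone.*

*(a) The number of points of $\Gamma(v)$ is majorized by a measurable function $n(v)$ with*
$$\int n(v)\,d\gamma(v)\le e^{2r\omega(K)}.$$
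*In particular, $\Gamma(v)$ is finite for almost every $v$.*

*(b) For almost every $v$ and every $x\in\Gamma(v)$ there is a Hilbert–Schmidt operator $B$ on $H$ such that*
$$x'=x+Bp+o(|p|)\qquad\text{if }p\in H,\ x'\in\Gamma(v+p),\ |p|+|x'-x|\to0.$$

We may assume that $K$ is convex and weak\* compact. Let $z$, $S$ and $M$ be as in Proposition 2.3 and (8). We shall prove that $z$ is differentiable along $H$ almost everywhere, that $S$ maps null sets to null sets, and that the critical values of $S$ form a null set.

**Lemma 3.3.** *For almost every $w$ there is a Hilbert–Schmidt operator $A=A(w)$ on $H$ such that*

$$z(w+k)=z(w)+Ak+o(|k|)\qquad\text{as }k\to0\text{ in }H. \tag{10}$$

**Proof.** 1. Apply Rademacher's theorem for Hilbert-valued mappings on the translates of each $H_N$. For a.e. $w$ we get an operator $A$, with $\|A\|\le1/r$, such that (10) holds on each $H_N$ separately. By (7), $(Ak,k)\ge r|Ak|^2$. Hence

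$$\tau(w):=\sum_j(Ae_j,e_j)\ge r\|A\|_{HS}^2,$$

and the terms of the series are nonnegative.

Apply (4) to $b(\xi)=P_Nz(\xi+Q_Nw)$ and integrate over $Q_Nw$. The function $(\xi,b(\xi))$ becomes $\langle P_Nw,z(w)\rangle$, which is bounded in $L^2(\gamma)$ uniformly in $N$. The function $\operatorname{div}b$ is the $N$-th partial sum of $\tau$. So the first formula gives $\tau\in L^1(\gamma)$, and $A$ is Hilbert–Schmidt a.e. Since $\operatorname{tr}(b'b')\le\tau/r$, the second formula gives $\tau\in L^2(\gamma)$.

Let $\tau_N=\sum_{j>N}(Ae_j,e_j)$, let $d$ be the diameter of $K$ in $V^*$, and set

$$\varepsilon_N(w)=\sup_tO^N_t\tau_N(w)+2d\|Q_Nw\|.$$

By Proposition 2.2, $\varepsilon_N\to0$ in $L^2(\gamma)$. Hence $\inf_N\varepsilon_N(w)=0$ a.e.

2. We claim that for a.e. $w$ and all $N$

$$\limsup_{|k|\to0}\frac{|Q_N(z(w+k)-z(w))|}{|k|}\le\Big(\frac{2\pi\varepsilon_N(w)}r\Big)^{1/2}. \tag{11}$$

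Take a rational $t>0$, put $\rho=(1-e^{-2t})^{1/2}$, and note that $1-e^{-t}\le\rho^2$. Let $\xi$ be a random vector with law $\gamma$, and set

$$w'=w+\rho Q_N\xi-(1-e^{-t})Q_Nw,\qquad y=z(w+k)-z(w),\qquad y'=z(w')-z(w).$$

By (7), $\Psi:=\langle w'-w,y'\rangle\ge0$. Integrating by parts in each variable $\langle\xi,e_j\rangle$, $j>N$, and summing, we get $\mathbb E\langle Q_N\xi,y'\rangle=\rho\,O_t^N\tau_N(w)$ for a.e. $w$. Therefore

$$\mathbb E\Psi\le\rho^2\big(O^N_t\tau_N(w)+d\|Q_Nw\|\big).$$

The exceptional set here does not depend on $k$. Next, (7) for the points $w+k$ and $w'$ gives

$$\langle w'-w,y-y'\rangle\le(k,y-y')-r|y-y'|^2\le\frac{|k|^2}{4r}.$$

Since $\Psi\ge0$, it follows that

$$\rho\langle Q_N\xi,y\rangle^+\le\frac{|k|^2}{4r}+\Psi+\rho^2d\|Q_Nw\|.$$

The variable $\langle Q_N\xi,y\rangle$ is centered normal with variance $|Q_Ny|^2$. Taking expectations, we obtain

$$\frac{\rho|Q_Ny|}{\sqrt{2\pi}}\le\frac{|k|^2}{4r}+\rho^2\varepsilon_N(w).$$

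By continuity this holds for all $\rho\in(0,1)$. Put $\rho=s|k|$, let $k\to0$, and take the infimum over $s>0$. This gives (11).

3. Fix a $w$ with all the above properties. Let $k_m=t_mh_m$, where $t_m\downarrow0$ and $|h_m|=1$. The bounded sequence $y_m=(z(w+k_m)-z(w))/t_m$ is relatively compact in $H$ by (11). Passing to a subsequence, let $y_m\to y$ strongly and $h_m\to h$ weakly.

For $l\in\bigcup_NH_N$, apply (7) to $w+k_m$ and $w+t_ml$, divide by $t_m^2$ and pass to the limit. We get

$$(h-l,\,y-Al)\ge0,$$

and this extends to all $l\in H$. Taking $l=h-s\eta$ with arbitrary $\eta\in H$ and $s\downarrow0$, we find $y=Ah$. As $A$ is compact, $Ah_m\to Ah$. Thus $y_m-Ah_m\to0$ along a subsequence of any given sequence, which proves (10). □

The next lemma is the central step. Formally, (7) says that $S$ does not increase distances in $H$, so it should not increase "volume". However, two typical points of $V$ are at infinite distance in $H$, and there is no volume on $V$. We work instead with $L^2$ norms of smoothed measures. The idea of comparing Gaussian smoothings of a measure and of its contractive image comes from entropic versions of the Kneser–Poulsen problem [1].

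**Lemma 3.4.** *For every Borel set $E\subset V$,*
$$\gamma(S(E))\le\int_EM\,d\gamma.$$

**Proof.** By von Neumann's selection theorem there is a measurable $s:S(E)\to E$ with $S(s(v))=v$. Let $\nu$ be the image of $\gamma|_{S(E)}$ under $s$. It is enough to show that $M^{-1}\nu\le\gamma$.

Since $w-S(w)\in H$, we have $\|Q_Nw\|\to0$ for $\nu$-a.e. $w$. Let $L$ be a compact set on which this convergence is uniform, and let $\mu=M^{-1}\nu|_L$. By Egorov's theorem and inner regularity, we only need to prove that $\mu(L)\le\gamma(L)$ for every such $L$.

Recall that $K$ is bounded in $V^*$ and compact in $H$. Hence, as $N\to\infty$, uniformly in $w,w'\in L$,

$$|P_Nw|^2-|P_NS(w)|^2\to2\log M(w)$$

and

$$|P_N(S(w)-S(w'))|^2-|P_N(w-w')|^2\to4r^2|z(w)-z(w')|^2-4r\langle w-w',z(w)-z(w')\rangle.$$

The last limit is nonpositive by (7). Fix $\rho\in(0,1)$. By (5) there are numbers $c_N\to1$ such that on $L\times L$

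$$G_N(P_Nw,P_Nw')\le c_N\,G_N(P_NS(w),P_NS(w'))\,\big(M(w)M(w')\big)^{\rho/(1+\rho)}. \tag{12}$$

The image of $M^{\rho/(1+\rho)}\mu$ under $S$ is $f\gamma$, where $f=(1_LM^{-1/(1+\rho)})\circ s$ on $S(E)$ and $f=0$ elsewhere. Integrate (12) against $\mu\otimes\mu$. The series (5) and Bessel's inequality give

$$\sum_\alpha\rho^{|\alpha|}\Big(\int\mathsf H_\alpha\,d\mu\Big)^2\le c_N\sum_\alpha\rho^{|\alpha|}\Big(\int\mathsf H_\alpha f\,d\gamma\Big)^2\le c_N\int f^2d\gamma=c_N\int_LM^{-2/(1+\rho)}d\nu.$$

The sums are over Hermite polynomials in the first $N$ coordinates. Let $N\to\infty$ and then $\rho\to1$. As $M$ is continuous and positive on $L$, we get, with the sum now over all Hermite polynomials,

$$\sum_\alpha\Big(\int\mathsf H_\alpha\,d\mu\Big)^2\le\int_LM^{-1}d\nu=\mu(L).$$

So there is a $\varphi\in L^2(\gamma)$ with $\|\varphi\|_2^2\le\mu(L)$ such that $\mu$ and $\varphi\gamma$ assign the same integral to every polynomial in the coordinates. The finite dimensional marginals of both measures have all exponential moments, and therefore coincide. Thus $\mu=\varphi\gamma$, and

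$$\mu(L)^2\le\gamma(L)\|\varphi\|_2^2\le\gamma(L)\mu(L).\qquad\square$$

Fix a Borel set of full measure on which Lemma 3.3 holds. Let $Z$ be the set of its points at which $I-2rA(w)$ is not invertible. It is a Borel set, since the matrix entries of $A(w)$ are Borel functions.

**Lemma 3.5.** $\gamma(S(Z))=0$.

**Proof.** By (10) and compactness of $A(w)$, each $w\in Z$ satisfies, for some positive integers $N$ and $j$,

$$2r\|A(w)Q_N\|\le\tfrac12,\qquad 2r|Q_N(z(w+k)-z(w))|\le\tfrac12|k|\quad\text{if }|k|\le1/j. \tag{13}$$

So $Z$ is a countable union of Borel sets $E$ with two properties: (13) holds on $E$ with fixed $N$ and $j$, and the images of $E$ under $2rz$ and $P_NS$ have diameter at most $1/(2j)$ in $H$. Fix such an $E$ and a $y\in Q_NV$, and set $E_y=\{w\in E:Q_NS(w)=y\}$. By Fubini's theorem, it suffices to show that $P_NS(E_y)$ is Lebesgue null in $H_N$.

For $w,w'\in E_y$ we have $S(w')-S(w)\in H_N$. Hence

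$$k:=w'-w=P_N(S(w')-S(w))+2r(z(w')-z(w))$$

belongs to $H$, and $|k|\le1/j$. By (13), $|Q_Nk|\le|k|/2$, so $|k|\le2|P_Nk|$. Also $|S(w')-S(w)|\le3|k|$. Therefore $\Phi(P_Nw)=P_NS(w)$ defines a Lipschitz mapping on $D=P_N(E_y)$. Extend it to a Lipschitz mapping of $H_N$ into itself.

Let $w\in E_y$. By the Fredholm alternative there is an $e\ne0$ with $e=2rA(w)^*e$. By (13), $|Q_Ne|\le|e|/2$, so $P_Ne\ne0$. For $w'\in E_y$, (10) gives

$$\big(\Phi(P_Nw')-\Phi(P_Nw),P_Ne\big)=(S(w')-S(w),e)=(k-2rA(w)k,e)+o(|k|)=o(|P_Nk|).$$

Consequently, $\Phi'$ is singular at every density point of $D$ at which it exists, that is, almost everywhere on $D$. By the area formula, $\Phi(D)=P_NS(E_y)$ is null. □

**Proof of Theorem 3.2.** Let $n(v)$ be the number of points of $S^{-1}(v)$. Take a refining sequence of finite Borel partitions $\{E_i\}$ of $V$ that separates points. The sums $\sum_i1_{S(E_i)}$ increase to $n$. So Lemma 3.4 and Proposition 2.1, applied to $2rK$, give

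$$\int n\,d\gamma\le\int M\,d\gamma\le e^{2r\omega(K)}.$$

This proves (a).

By the three lemmas, almost every $v$ has the following property: at each $w\in S^{-1}(v)$, (10) holds and $I-2rA(w)$ is invertible. For such a $v$, let $x\in\Gamma(v)$ and $x'\in\Gamma(v+p)$. Apply (10) with $w=v+2rx$ and $k=p+2r(x'-x)$. We get

$$(I-2rA)(x'-x)=Ap+o(|p|+|x'-x|).$$

Hence $|x'-x|=O(|p|)$, and (b) holds with $B=(I-2rA)^{-1}A$. □

**Remark 3.6.** The bound in (a) is sharp for every value of $r\omega(K)$. Take the standard Gaussian measure on $\mathbb R^m$, $U=[-a,a]^m$ and $J(x)=-r|x|^2/2$. A point satisfying (9) on all of $U$ has three possible values of its $i$-th coordinate if $|v_i|<ra$, and one if $|v_i|>ra$. The mean number of such points is $(1+2\gamma\{|v_1|<ra\})^m$. It tends to $e^{2r\omega}$ when $m\to\infty$ with $\omega=\omega(U)=ma\sqrt{2/\pi}$ fixed. □

## 4. Basic model – sufficient condition

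We can now state the main theorem.

**Theorem 4.1.** *Assume (H), and let $U\subset X$ and $J:U\to\mathbb R$ be arbitrary. Then for $\gamma$-almost every $v$ the following properties are equivalent for every $\bar x\in U$:*

*(i) $\bar x$ is a local minimum of $J_v$ on $U$;*

*(ii) $q(h)\ge0$ for all $h\in H$;*

*(iii) there is a $c>0$ such that $q(h)\ge c|h|^2$ for all $h\in H$;*

*(iv) there is a $c>0$ such that $J_v(x)\ge J_v(\bar x)+c|x-\bar x|^2$ for all $x\in U$ near $\bar x$.*

*Moreover, for almost every $v$ there are at most countably many stationary points, and each stationary point $\bar x$ has the following two properties.*

*(a) There are an orthonormal system $(\eta_i)$ in $H$, possibly finite or empty, and numbers $\lambda_i\ne0$, tending to $+\infty$ if the system is infinite, such that*
$$q(h)=\sum_i\lambda_i(h,\eta_i)^2$$
*on the closed span of the system, and $q=+\infty$ elsewhere.*

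*(b) If $x_m\in U\setminus\{\bar x\}$, $x_m\to\bar x$ and $J_v(x_m)\le J_v(\bar x)+O(|x_m-\bar x|^2)$, then the sequence $(x_m-\bar x)/|x_m-\bar x|$ is relatively compact in $H$.*

Property (b) does the work of (H$_4$) in [8], but here it is a conclusion.

**Proof.** 1. Let $\phi$ be a convex Lipschitz function on $V$. Theorem 3.2 applies to the graph of $\partial\phi$. So for a.e. $w$ the convex set $\partial\phi(w)$ is finite, hence a single point $x$. Since the graph is closed and balls of $V^*$ are compact in $H$, the elements of $\partial\phi(w+k)$ tend to $x$ as $|k|\to0$. By Theorem 3.2(b) they have the form $x+Bk+o(|k|)$. Integrating along segments, we get

$$\phi(w+k)=\phi(w)+(k,x)+\tfrac12(Bk,k)+o(|k|^2). \tag{14}$$

The subgradient inequality for the points $w+tk$ and $w+tl$ gives, as $t\downarrow0$,

$$\tfrac12(Bl,l)\ge\tfrac12(Bk,k)+(Bk,l-k).$$

Hence $B$ is self-adjoint and nonnegative.

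2. Let $\mathcal W$ be a countable base of $X$ consisting of open balls. Every stationary point of $J_v$ belongs to $\Gamma_{W,r}(v)$ for some $W\in\mathcal W$ and some positive integer $r$. Countability thus follows from Theorem 3.2(a). It also suffices to prove (a) and (b) for the points of one nonempty set $\Gamma=\Gamma_{W,r}$. Let $z$, $S$ and $A$ be associated with this set as in Section 3.

By (9), $J$ is bounded below on $U\cap W$. For each $W'\in\mathcal W$ that lies in $W$ and meets $U$, the function

$$\phi_{W'}(w)=\sup_{x\in U\cap W'}\big(\langle w,x\rangle-J(x)-r|x|^2\big)$$

is therefore convex and Lipschitz. Consider the closed set $E=\{w:z(w)\in\partial\phi_{W'}(w)\}$. A subset of a line has at most countably many isolated points. So almost every $w\in E$ is, for each $j$, a limit of points $w+te_j\in E$ with $t\neq0$. It follows that the operator $B$ of step 1 for $\phi_{W'}$ coincides with $A(w)$ for a.e. $w\in E$.

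Collect all the exceptional points $w$, for all $W'$, in one Borel null set. Its image under $S$ is null by Lemma 3.4. Let $v$ lie outside this image and outside the null set $S(Z)$ of Lemma 3.5. Take any $\bar x\in\Gamma(v)$, and put $w=v+2r\bar x$, $A=A(w)$ and

$$\Delta(x)=J_v(x)-J_v(\bar x)+r|x-\bar x|^2.$$

The function $\Delta$ differs from $J(x)+r|x|^2-\langle w,x\rangle$ by a constant, and by (9) it is nonnegative on $U\cap W$. So if $\bar x\in W'\subset W$, the supremum defining $\phi_{W'}(w)$ is attained at $\bar x=z(w)$, and $z(w)\in\partial\phi_{W'}(w)$. Now (14) becomes

$$\sigma_{W'}(k):=\sup_{x\in U\cap W'}\big((k,x-\bar x)-\Delta(x)\big)=\tfrac12(Ak,k)+o(|k|^2). \tag{15}$$

Here $A$ is compact, self-adjoint, nonnegative and independent of $W'$, and $I-2rA$ is invertible.

3. Let $a_i$ be the positive eigenvalues of $A$, with orthonormal eigenvectors $\eta_i$. The function

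$$\theta(h)=\sup_{k\in H}\big((k,h)-\tfrac12(Ak,k)\big)$$

equals $\frac12\sum a_i^{-1}(h,\eta_i)^2$ on the closed span of the $\eta_i$, and $+\infty$ elsewhere. We shall show that

$$q(h)=2\theta(h)-2r|h|^2. \tag{16}$$

This gives (a) with $\lambda_i=a_i^{-1}-2r$. These numbers are nonzero because $I-2rA$ is invertible.

Let $x_m\to\bar x$ in $U$, let $t_m\to0$ be positive, and set $h_m=(x_m-\bar x)/t_m$. For any bounded sequence $(k_m)$ in $H$, (15) yields

$$t_m^{-2}\Delta(x_m)\ge(k_m,h_m)-\tfrac12(Ak_m,k_m)-o(1). \tag{17}$$

Taking constant $k_m$, we get the inequality $\ge$ in (16).

For the opposite inequality, first let $h=Ak$ and fix $W'$. For $t>0$ choose an $x_t\in U\cap W'$ at which the supremum $\sigma_{W'}(tk)$ is attained up to $t^3$. Set $h_t=(x_t-\bar x)/t$. As $t\to0$, uniformly in $|l|\le1$,

$$(l,h_t)\le t^{-2}\big(\sigma_{W'}(tk+tl)-\sigma_{W'}(tk)\big)+t=(Ak,l)+\tfrac12(Al,l)+o(1).$$

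Take $l$ of length $s\le1$ in the direction of $h_t-Ak$. Then $\limsup|h_t-Ak|\le s\|A\|/2$. As $s$ is arbitrary, $h_t\to h$. By the choice of $x_t$,

$$t^{-2}\Delta(x_t)\to(k,h)-\tfrac12(Ak,k)=\theta(h).$$

Now let $h$ be any vector with $\theta(h)<\infty$. Its truncations $h^n=\sum_{i\le n}(h,\eta_i)\eta_i$ lie in the range of $A$, and $h^n\to h$, $\theta(h^n)\to\theta(h)$. Apply the construction to $h^n$, with balls $W'_n$ shrinking to $\bar x$, and take a diagonal sequence. It is admissible in (3) and gives the inequality $\le$ in (16).

4. To prove (b), put $t_m=|x_m-\bar x|$. Then $|h_m|=1$ and $\Delta(x_m)\le Ct_m^2$ for some $C$. Consider a subsequence along which $h_m\to h$ weakly, and take $k_m=s(h_m-h)$ in (17), with $s>0$. Since $A$ is compact, $(Ak_m,k_m)\to0$. Hence $\limsup|h_m-h|^2\le C/s$. Letting $s\to\infty$, we get $h_m\to h$ strongly.

5. It remains to prove the equivalence. The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear. Under (ii) or (iii), $\bar x$ is stationary by Proposition 3.1, so (a) and (b) apply. If (ii) holds, all the $\lambda_i$ are positive, hence bounded away from zero, which is (iii).

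Finally, suppose that (iii) holds and (iv) fails. Then there are $x_m\in U\setminus\{\bar x\}$ converging to $\bar x$ with $J_v(x_m)-J_v(\bar x)\le|x_m-\bar x|^2/m$. By (b), we get an $h$ with $|h|=1$ and $q(h)\le0$, a contradiction. □

**Remark 4.2.** We have used only two properties of the norm topology on $U$: it has a countable base of sets bounded in $X$, and convergence in it implies convergence in $H$. The theorem holds for any metrizable topology on $U$ with these properties, provided it is used in (3), (9) and the definition of a local minimum. □

**Example 4.3.** One cannot replace $q$ by the tangent sets of [7, 8], even for almost every $v$. Let $X=\ell^2$ and $v=(\sigma_i\xi_i)$, where $\sigma_i>0$, $\sum\sigma_i^2<\infty$, and the $\xi_i$ are independent standard normal variables. Take

$$U=\{x:-\sigma_i\le x_i\le\sigma_i\text{ for all }i\},\qquad J(x)=-\tfrac12\|x\|^2.$$

Almost surely all $\xi_i$ are nonzero and the set $\mathcal I=\{i:-1<\xi_i<1\}$ is infinite. Put $\bar x_i=-\sigma_i\operatorname{sign}\xi_i$ for $i\in\mathcal I$ and $\bar x_i=\sigma_i\operatorname{sign}\xi_i$ otherwise. Then

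$$J_v'(\bar x)(x-\bar x)=\sum_ic_i|x_i-\bar x_i|\qquad(x\in U)$$

with all $c_i>0$. So the first order condition holds and the critical cone is $\{0\}$. Hence the second order inequality of [8, Theorem 4.1] is satisfied.

However, changing the sign of one coordinate $\bar x_i$, $i\in\mathcal I$, strictly decreases $J_v$ and moves the point by $2\sigma_i\to0$. Thus $\bar x$ is not a local minimum. □

## 5. Two constrained problems

We first consider the composite problem

$$\text{minimize } g(F(x)+y)-\langle v,x\rangle,\quad\text{s.t. }x\in U. \tag{18}$$

Here $F$ maps $X$ into a separable Banach space $Y$, and $g$ is a proper convex function on $Y$. It may take the value $+\infty$, so equality and inequality constraints are included. Points of infinite cost are discarded.

Call $y^*\in\partial g(F(\bar x)+y)$ a *multiplier* at $\bar x\in U$ if the Lagrangian

$$\mathcal L(x)=\langle y^*,F(x)\rangle-\langle v,x\rangle$$

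is stationary at $\bar x$ on $U$ in the sense of (9). Since $J_v(x)-J_v(\bar x)\ge\mathcal L(x)-\mathcal L(\bar x)$, such a point is stationary for (18).

**Theorem 5.1.** *Assume (H), and let $\gamma'$ be a centered Gaussian measure with support $Y$. Then for $\gamma\otimes\gamma'$-almost every $(v,y)$, at most countably many points of $U$ have a multiplier, and no point has more than one.*

**Proof.** Fix a ball $W$ and $r>0$. Consider all $(v,y,x,y^*)$ such that $x\in U\cap W$, $y^*\in\partial g(F(x)+y)$, $\|y^*\|\le r$, and $\mathcal L$ satisfies (9) at $x$ with these $W$ and $r$. For two such quadruples, add the two inequalities (9) and the monotonicity inequality for $\partial g$. The terms containing $F$ cancel, and we get

$$\langle v_1-v_2,x_1-x_2\rangle+\langle y_1^*-y_2^*,y_1-y_2\rangle\ge-r|x_1-x_2|^2.$$

So Theorem 3.2 applies in the space $V\times Y$. Taking countably many $W$ and $r$, we see that almost surely there are at most countably many pairs $(\bar x,y^*)$. The multipliers at a given point form a convex set, so there is at most one. □

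Under a Legendre condition we recover growth in the norm of $X$, and the classical sufficient condition works with a non-strict inequality.

**Theorem 5.2.** *Assume (H). Let $X$ be a Hilbert space, $U$ closed and convex, $g$ continuous, $F$ of class $C^2$, and $y=0$. Then the following holds for almost every $v$. Let $\bar x\in U$ and $y^*\in\partial g(F(\bar x))$ be such that $\mathcal L'(\bar x)(x-\bar x)\ge0$ on $U$ and $\mathcal L''(\bar x)$ is the sum of a coercive and a compact operator. Then properties (i)–(iv) are equivalent to*

$$J_v(x)\ge J_v(\bar x)+c\|x-\bar x\|^2\quad\text{for some }c>0\text{ and all }x\in U\text{ near }\bar x. \tag{19}$$

*In particular, (19) holds if $\mathcal L''(\bar x)(h,h)\ge0$ for all $h$ in the tangent cone $T(U,\bar x)$ with $J_v'(\bar x;h)\le0$.*

**Proof.** A sequence which is bounded in $X$ and tends to zero in $H$ tends to zero weakly in $X$. So for each $\varepsilon>0$ the compact part of $\mathcal L''(\bar x)(h,h)$ is at least $-\varepsilon\|h\|^2-C_\varepsilon|h|^2$. Taylor's formula now gives $a,r>0$ such that

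$$J_v(x)-J_v(\bar x)\ge\mathcal L(x)-\mathcal L(\bar x)\ge a\|x-\bar x\|^2-r|x-\bar x|^2 \tag{20}$$

for $x\in U$ near $\bar x$. A positive combination of (20) and (iv) gives (19), and (19) implies (i).

For the last statement, take a sequence in (3) whose quotients are bounded above. By (20), $h_m=(x_m-\bar x)/t_m$ is bounded in $X$. So $h\in X$ and $h_m\to h$ weakly in $X$. The cone $T(U,\bar x)$ is weakly closed, and both $J_v'(\bar x;\cdot)$ and the form $\mathcal L''(\bar x)$ are weakly sequentially lower semicontinuous. Hence $h\in T(U,\bar x)$, $J_v'(\bar x;h)\le0$, and the lower limit in (3) is at least $\mathcal L''(\bar x)(h,h)\ge0$. This proves (ii). □

We turn to optimal control, where no Legendre condition will be needed. Let $\beta$ be a standard Brownian motion in $\mathbb R^n$. For each of its paths, consider the deterministic problem

$$\begin{gathered}\text{minimize }\int_0^1L(t,x,u)\,dt-\int_0^1x\cdot d\beta,\\ \text{s.t. }\dot x=f(t,x,u),\quad u(t)\in D(t),\quad x(t)\in C(t),\quad x(0)=0.\end{gathered} \tag{21}$$

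We assume that $L$ is bounded below for bounded $x$, and admit only processes whose cost is defined and finite.

Let $X$ be the space of absolutely continuous arcs with $x(0)=0$, normed by $\|\dot x\|_{L^1}$. The perturbation is $\langle v,x\rangle=\int_0^1(\beta(1)-\beta(t))\cdot\dot x(t)\,dt$. Then (H) holds and $|x|=\|x\|_{L^2}$. Let $U$ be the set of feasible trajectories, and let $J(x)$ be the infimum of $\int L\,dt$ over the controls that generate $x$. Theorem 4.1 applies with no further assumptions.

To connect it with the maximum principle, suppose that the sets $C(t)$ are convex and

$$f=a(t,x)+b(t,u),\qquad L=\ell(t,x)+\ell_0(t,u). \tag{22}$$

Here $a$ and $\ell$ are measurable in $t$, their $x$-derivatives are $\kappa$-Lipschitz in $x$ with $\kappa>0$, and $a,\ell,a_x,\ell_x$ are bounded at $x=0$. The control sets $D(t)$ are arbitrary.

A feasible process $(\bar x,\bar u)$ is a *normal extremal* if there is a $p\in L^\infty$ such that $\bar u(t)$ maximizes $p(t)\cdot b(t,u)-\ell_0(t,u)$ on $D(t)$ for a.e. $t$, and

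$$\int_0^1\big(p\cdot(\dot h-a_x(t,\bar x)h)+\ell_x(t,\bar x)h\big)\,dt\ge\langle v,h\rangle \tag{23}$$

for all $h\in X$ with $\bar x(t)+h(t)\in C(t)$ on $[0,1]$. Inequality (23) is the weak form of the adjoint equation together with the complementarity and transversality conditions.

**Theorem 5.3.** *Under these assumptions, problem (21), (22) almost surely has at most countably many normal extremal trajectories. Each of them has properties (a) and (b) of Theorem 4.1, and is a $W^{1,1}$-local minimum if and only if $q\ge0$. In that case the cost grows quadratically in $\|x-\bar x\|_{L^2}$.*

*If, in addition, $a$ is affine in $x$ and $\|\dot x\|_{L^\infty}\le R$ for all feasible trajectories, then the number of normal extremal trajectories is almost surely finite, and its (outer) expectation is at most $\exp(\frac43\kappa R\sqrt n)$.*

**Proof.** Let $(\bar x,\bar u)$ be a normal extremal, $(x,u)$ a feasible process, and $h=x-\bar x$. By the maximum condition,

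$$\ell_0(t,u)-\ell_0(t,\bar u)\ge p\cdot\big(\dot h-a(t,x)+a(t,\bar x)\big).$$

Add $\ell(t,x)-\ell(t,\bar x)$ to both sides, integrate, and use (23) and Taylor's formula. The increment of the cost is then at least $-\frac r2|h|^2$, where $r=\kappa(1+\|p\|_{L^\infty})$. If $a$ is affine, we can take $r=\kappa$. The case $h=0$ shows that $\bar u$ realizes $J(\bar x)$. Thus (9) holds on all of $U$, and the first part follows from Theorem 4.1.

For the second part, apply Theorem 3.2(a) with $r=\kappa$ and

$$\omega(U)\le R\int_0^1\sqrt{n(1-t)}\,dt=\tfrac23R\sqrt n.\qquad\square$$

No assumption is made here on switchings, singular arcs, the order of the state constraints, or the set of times at which they are active. If the feasible velocities are uniformly bounded, Remark 4.2 gives the same conclusions for strong local minima, with uniform convergence of $x_m$ in (3).
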